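\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.7cm,right=2.7cm,top=3cm,bottom=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\tW}{\widetilde W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{\bf The Randomness Cost of Stochastic Policies for Continuous-Time Markov Regime-Switching Systems}
\author{Claude}
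\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many fair coin tosses are needed to execute a stochastic policy exactly in a regime-switching diffusion with controlled drift. An execution is exact if the conditional law of the action, given the whole state-regime history, is the policy. We show that finitely many tosses suffice. With $m$ actions, the least expected number lies between $\cI$ and $\cI+\log_2(1+\cI)+\log_2m+5$, where $2\cI\ln2$ is the expected time integral of the policy variance of the noise-normalized drift. For every $\cI$ and $m$, an $\varepsilon$-greedy policy attains the upper bound to within twelve tosses. For nondegenerate policies, the excess over $\cI$ is bounded independently of the horizon and the switching rates. We extend the bounds to compact action spaces. We also show that occupation matching, even jointly with any fixed number of earlier states, needs no tosses. The results are applied to Yor's hidden-drift problem and to a regime-switching linear-quadratic problem.
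\end{abstract}

\section{Introduction}

Reinforcement learning (RL) explores an environment by randomizing actions. In discrete time, the agent makes one random draw per step. In continuous time, following \citet{WZZ}, a stochastic policy is analyzed through a relaxed diffusion whose coefficients are averaged over actions. This model is usually motivated by an independent draw at every instant, which suggests that it consumes an infinite amount of randomness.

\citet{ZLZ} develop policy evaluation and policy gradient for such models under Markov regime-switching. They connect the relaxed process to an ordinary action process through two hypotheses. Their transfer principle (Section 3.1 there) concerns a process with the relaxed path law whose reward, conditionally on the state-regime history, has the policy mean. Their occupation-matching condition (Assumption 2 there) asks only for the correct joint law of state, regime and action at almost every time. We ask how much randomness an agent needs in order to meet each hypothesis.

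Earlier work bearing on this question falls into three groups. The first treats approximate execution on a time grid. \citet{JOZ} prove that independent draws, each held for one step, give a weak error of first order in the mesh. The number of draws then diverges as the error tends to zero.

The second group originates in a question of Yor: can a drift $\pm\mu$ be given a predictable sign so that the resulting process is a Brownian motion in its own filtration? In our terms, this is exact execution of the uniform policy on two actions. \citet{RSW} use one random sign to hide a drift whose size fluctuates in $(0,2\mu)$, and by restarting they keep the size arbitrarily close to $\mu$. \citet{PRS} hide a drift of exactly constant size after enlarging the filtration by a continuously distributed variable, and \citet{PS} give a strong solution. In a related direction, \citet{FWY} construct processes that are not Brownian motions but have Brownian $k$-dimensional marginals. To our knowledge, no bound on the number of random bits needed for exact hiding has been published, even for a constant drift.

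The third group counts random bits. \citet{KY} show that sampling a discrete law exactly costs its entropy, up to two bits. \citet{HV} identify mutual information as the rate of randomness needed to approximate the output of a channel. \citet{BT} show that feedback and variable-length coding do not lower this rate for discrete memoryless channels. For one exact use of a channel with free shared randomness, \citet{HJMR} and \citet{LE} obtain description lengths that exceed the mutual information by a logarithmic term. Our upper bound has the same form as that of \citet{LE}.

The obstacle in continuous time is that exactness is a causal constraint at every instant. A one-step sampling method pays an overhead at each step, and the total diverges as the mesh vanishes. Old tosses must therefore be reused. The state gradually reveals them, however, so their conditional law moves continuously, and it must remain exactly divisible among the actions in the proportions set by the policy.

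We resolve this by maintaining a countable list of possible toss sequences and splitting a sequence only when it becomes too likely relative to those after it. For the least expected number of tosses $\cC$, this gives
\[
\cI\le\cC\le\cI+\log_2(1+\cI)+\log_2m+5,
\]
where $\cI$ is defined in \eqref{eq:I}. The lower bound is a short consequence of Bayes' formula. The main contributions are the upper bound, the necessity of both logarithmic terms, and the bound $\cC\le\cI+O(1)$ for nondegenerate policies. For compact action spaces, we find the cost of the transfer principle up to logarithmic terms. Occupation matching turns out to cost nothing.

Section \ref{sec:form} defines controllers and their cost. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:alg} constructs and analyzes the controller. Section \ref{sec:weak} treats the two hypotheses of \citet{ZLZ}. Applications appear in Section \ref{sec:app} and closing comments in Section \ref{sec:concl}.

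\section{Problem formulation and Preliminaries}\label{sec:form}

Fix $T>0$, a Polish action space $\cA$, and an initial state and regime. Let $\alpha$ be a Markov chain on a finite set with generator $Q$. The state $X\in\mathbb R^d$ follows
\begin{equation}\label{eq:state}
dX_t=b(t,X_t,\alpha_t,a_t)\,dt+\sigma(t,X_t,\alpha_t)\,dW_t .
\end{equation}
For a policy $\pi(da\mid t,x,i)$, put $\tilde b(t,x,i):=\int_\cA b(t,x,i,a)\,\pi(da\mid t,x,i)$. The relaxed dynamics are
\begin{equation}\label{eq:relaxed}
dX_t=\tilde b(t,X_t,\alpha_t)\,dt+\sigma(t,X_t,\alpha_t)\,d\tW_t .
\end{equation}

\begin{assumption}\label{as:1}
The maps $b,\sigma,\pi$ are Borel, $b$ is $\pi$-integrable, and $\sigma$ takes values in the invertible $d\times d$ matrices. Equation \eqref{eq:relaxed} has a weak solution, unique in law.
\end{assumption}

This assumption holds throughout. We leave the volatility uncontrolled because the quadratic variation of $X$ shows the covariance of the action actually used, whereas that of the relaxed process shows its average.

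Let $\tP$ be the law of $Z:=(X,\alpha)$ under \eqref{eq:relaxed} on the path space $\Omega$, and let $(\cF_t)$ be the augmented filtration of $Z$. Since $\sigma$ is invertible, $\tW$ is an $(\cF_t)$-Brownian motion. Write $\pi_t:=\pi(\cdot\mid t,X_t,\alpha_{t-})$ and
\[
\vt_t(a):=\sigma(t,X_t,\alpha_{t-})^{-1}\big[b(t,X_t,\alpha_{t-},a)-\tilde b(t,X_t,\alpha_{t-})\big],
\qquad\text{so that}\quad \int_\cA\vt_t\,d\pi_t=0 .
\]
The \textit{information of the policy}, in bits, is
\begin{equation}\label{eq:I}
\cI:=\frac1{2\ln2}\,\tE\int_0^T\!\!\int_\cA|\vt_t(a)|^2\,\pi_t(da)\,dt .
\end{equation}

The agent observes $Z$ and reads, in order, the digits of a sequence $U\in\{0,1\}^{\mathbb N}$ with the fair-coin law $\lambda$. For a finite binary word $w$, let $|w|$ be its length and $[w]$ the set of sequences beginning with $w$.

\begin{definition}
A controller is a pair of processes $a_t(\omega,u)\in\cA$ and $K_t(\omega,u)\in\mathbb N_0\cup\{\infty\}$, measurable for the product of the $(\cF_t)$-predictable $\sigma$-field and the Borel $\sigma$-field in $u$, such that:
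\begin{itemize}
\item[(i)] $\vt_t(a_t)$ is bounded and $K_t$ is nondecreasing in $t$;
\item[(ii)] if $K_t(\omega,u)=n<\infty$ and $u'$ shares its first $n$ digits with $u$, then $K_t(\omega,u')=n$ and $a_s(\omega,u')=a_s(\omega,u)$ for all $s\le t$.
\end{itemize}
\end{definition}

Thus $K_t$ counts the tosses made by time $t$. We denote by $w_t$ the word formed by these tosses. The closed-loop law is defined in the usual weak sense by
\[
\PP:=L_T\cdot(\tP\otimes\lambda),\qquad L:=\mathcal E\Big(\int_0^\cdot\vt_s(a_s)\cdot d\tW_s\Big),
\]
where $\mathcal E$ is the stochastic exponential. By Girsanov's theorem, $W:=\tW-\int_0^\cdot\vt_s(a_s)\,ds$ is a $\PP$-Brownian motion in the filtration enlarged by $U$, and \eqref{eq:state} holds. Since $L$ is continuous and $L_0=1$, the switching compensators and the law of $U$ are unchanged.

\begin{lemma}\label{lem:law}
The law of $Z$ under $\PP$ is $\tP$ if and only if $\E[\vt_t(a_t)\mid\cF_t]=0$ for almost every $t$.
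\end{lemma}

\begin{proof}
On $\cF_t$, the law of $Z$ has density $\bar L_t:=\int L_t\,d\lambda>0$ with respect to $\tP$. Integrate $L_t=1+\int_0^tL_s\vt_s(a_s)\cdot d\tW_s$ over $u$. The stochastic Fubini theorem and Bayes' formula give
\[
\bar L_T=1+\int_0^T\bar L_s\,\E[\vt_s(a_s)\mid\cF_s]\cdot d\tW_s .
\]
The integrand is square integrable, so the claim follows from the It\^o isometry.
\end{proof}

\begin{definition}
A controller is exact if, for almost every $t$, the conditional law of $a_t$ given $\cF_t$ under $\PP$ is $\pi_t$. The randomness cost $\cC$ is the infimum of $\E K_T$ over exact controllers.
\end{definition}

By Lemma \ref{lem:law}, an exact controller produces the relaxed path law. It therefore satisfies both hypotheses of \citet{ZLZ}. Finitely many tosses can produce only a discrete conditional law, so we begin with finitely many actions.

\begin{assumption}\label{as:2}
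The set $\cA$ has $m\ge2$ elements, and $\Theta_t:=\max_a|\vt_t(a)|$ is bounded by a constant $\Theta_+$.
\end{assumption}

\section{Lower Bounds under regime-switching}\label{sec:lower}

We first split the cost into the information revealed by the path and the entropy that remains hidden. We then show that the hidden part can be forced to be large. Both arguments use the fact that, almost surely, a continuous local martingale is constant on every interval on which its quadratic variation is constant.

\subsection{The cost identity}

\begin{theorem}[Cost identity]\label{th:id}
Consider a controller for which $Z$ has law $\tP$ and $K_T<\infty$ almost surely. Put $\ell_t:=2^{-K_t}L_t$. Then $\ell_t=\PP(w_t=w\mid\cF_t)$ almost surely on $\{w_t=w\}$, and
\begin{equation}\label{eq:id}
\E K_T=\frac1{2\ln2}\,\E\int_0^T|\vt_t(a_t)|^2dt+\E[-\log_2\ell_T].
\end{equation}
If Assumption \ref{as:2} holds and the controller is exact, then the first term equals $\cI$ and
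\begin{equation}\label{eq:atom}
\ell_t\le\pi_t(a_t),\qquad dt\otimes d\PP\text{-a.e.}
\end{equation}
In particular, $\cC\ge\cI$.
\end{theorem}

\begin{proof}
Fix $t$ and a word $w$. Let $a^w$ and $L^w$ be the $(\cF_t)$-adapted action and likelihood obtained from the sequence $w00\cdots$, and let $E_w:=\{K_t(\cdot,w00\cdots)=|w|\}\in\cF_t$. Property (ii) gives $\{w_t=w\}=E_w\times[w]$. On this event $a=a^w$ on $[0,t]$, and hence $L_t=L^w_t$. Since $\bar L_t=1$, Bayes' formula yields
\[
\PP(w_t=w\mid\cF_t)=\mathbf 1_{E_w}2^{-|w|}L_t^w .
\]
This proves the first assertion and shows that $\ell_T\le1$. Taking expectations in
\[
K_T\ln2=\int_0^T\vt_t(a_t)\cdot dW_t+\frac12\int_0^T|\vt_t(a_t)|^2dt-\ln\ell_T
\]
gives \eqref{eq:id}. For an exact controller, conditioning on $\cF_t$ identifies the first term with $\cI$. The inclusion $\{w_t=w\}\subset\{a_t=a^w_t\}$ then gives \eqref{eq:atom}.
\end{proof}

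The first term in \eqref{eq:id} is the classical expression for the mutual information of a Gaussian channel with feedback \citep{KZZ}. Here the coins are the input and the state is the output.

\subsection{A logarithmic overhead}

By \eqref{eq:atom}, a word can play a rare action only while the word is itself unlikely. Meanwhile, the likelihood of a word that avoids the rare action tends to decay. A suitably decreasing exploration rate therefore makes every word unlikely.

\begin{theorem}[Necessity of the logarithmic terms]\label{th:sharp}
For every $m\ge2$, every $Q$ and every prescribed value $\cI>0$, there are a horizon, a model and a policy satisfying Assumptions \ref{as:1} and \ref{as:2} for which
\[
\cC\ge\cI+\log_2(1+\cI)+\log_2m-7 .
\]
\end{theorem}

\begin{proof}
Take $d=1$, $\sigma=1$ and $k:=\lfloor m/2\rfloor\ge m/3$. Give $k$ actions the drift $1$ and the other actions the drift $0$. The policy assigns total probability
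\[
\varepsilon_t:=(4+t/2)^{-1/2}
\]
to the first group and is uniform within each group. Then $\cI=(2\ln2)^{-1}\int_0^T\varepsilon_t(1-\varepsilon_t)\,dt$ takes every positive value as $T$ varies. Since $\int_0^T\varepsilon_t\,dt=4(\varepsilon_T^{-1}-2)$, we have
\begin{equation}\label{eq:eps}
1+\cI\le3/\varepsilon_T .
\end{equation}

Consider an exact controller with $\E K_T<\infty$. By \eqref{eq:atom}, almost surely $2^{-K_T}L_t\le\pi_t(a_t)$ for almost every $t$. Let $g$ be the essential supremum of the times at which drift $1$ is used, with $g:=0$ if these times form a null set. Then
\[
2^{-K_T}L_g\le\varepsilon_g/k .
\]
For $g>0$, this follows by continuity along times approaching $g$ at which drift $1$ is used. For $g=0$, it follows by letting $t\downarrow0$, because $1-\varepsilon_0=\varepsilon_0$.

On $(g,T]$ we have $\vt_t(a_t)=-\varepsilon_t$ almost everywhere. Consequently,
\[
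\ell_T\le\frac1k\sup_{t\le T}\ \varepsilon_t\exp\Big(-\int_t^T\varepsilon_u\,d\tW_u-\frac12\int_t^T\varepsilon_u^2\,du\Big).
\]
Put $s(t):=\int_t^T\varepsilon_u^2\,du=4\ln(\varepsilon_t/\varepsilon_T)$ and $B_{s(t)}:=-\int_t^T\varepsilon_u\,d\tW_u$. Since $Z$ has law $\tP$, the process $B$ is a standard Brownian motion on $[0,s(0)]$ under $\PP$. We obtain
\[
\ln\ell_T\le\ln(\varepsilon_T/k)+\sup_{s\le s(0)}(B_s-s/4).
\]
The supremum of a Brownian motion with drift $-1/4$ over the half-line is exponential with mean $2$. Hence \eqref{eq:id} and \eqref{eq:eps} give
\[
\E K_T\ge\cI+\log_2\frac{k}{\varepsilon_T}-\frac2{\ln2}
\ge\cI+\log_2(1+\cI)+\log_2m-2\log_23-\frac2{\ln2}.
\]
Finally, $2\log_23+2/\ln2<7$.
\end{proof}

\section{Coin-Splitting Algorithms}\label{sec:alg}

Assumption \ref{as:2} holds throughout this section. We construct a family of exact controllers and then analyze two of its members.

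\subsection{Construction and exactness}

\textit{Parameters.} Fix an integer $p\ge1$ and put $\kappa:=2^{-p}$. Fix also a predictable probability vector $\rho_t$ on $\cA$ with $\rho_t(a)\ge\kappa$ for all $a$.

\textit{The list.} We maintain a list of binary words in lexicographic order $\prec$. The list depends on $Z$ but not on $U$. Initially it consists of the words
\[
1^n0v,\qquad n\ge0,\quad v\in\{0,1\}^p .
\]
The words beginning with $1^n0$ form \textit{group $n$}. Each word carries a mass $\ell^w_t$, with $\ell^w_0=2^{-|w|}$, and an action $a^w_t$. Proceeding along the list, define the unassigned part of the policy and its total mass by
\begin{equation}\label{eq:res}
\nu^w_t:=\pi_t-\sum_{w'\prec w}\ell^{w'}_t\delta_{a^{w'}_t},\qquad
R^w_t:=\sum_a\nu^w_t(a)=1-\sum_{w'\prec w}\ell^{w'}_t ,
\end{equation}
and set
\begin{equation}\label{eq:rule}
a^w_t:=\arg\max_a\frac{\nu^w_t(a)}{\rho_t(a)},\qquad d\ell^w_t=\ell^w_t\,\vt_t(a^w_t)\cdot d\tW_t .
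\end{equation}
Ties are broken in a fixed order. The action of a word depends on the masses of its predecessors and not on its own mass. Thus each mass is an explicit stochastic exponential, despite the discontinuous rule for actions.

\textit{Splitting.} When $\ell^w_t$ reaches $\kappa R^w_t$, replace $w$ by $w0$ and $w1$, each with half its mass. This leaves $R^{w'}$ unchanged for every other word $w'$. We take the list to be left-continuous in time.

The ratio $N^w:=\kappa R^w/\ell^w$ equals $2$ and $2-\kappa$ for the two new words. For the initial words, $R^w_0/\ell^w_0\in\{2^p+1,\dots,2^{p+1}\}$. Therefore
\begin{equation}\label{eq:birth}
1<N^w\le2\quad\text{when $w$ enters the list.}
\end{equation}
Algorithm \ref{alg} plays the action of the listed word that is a prefix of $U$.

\begin{algorithm}[htbp]
\caption{Regime-Switching Coin-Splitting Algorithm}\label{alg}
\textbf{Inputs:} Policy $\pi$; coefficients $b,\sigma$; parameters $p,\rho$.\\[1ex]
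\textbf{Procedure:}
\begin{algorithmic}[1]
\State Toss until the first $0$ appears, then toss $p$ more times. Call the resulting word $w$.
\While{$t<T$}
\State From the observed path, update \eqref{eq:res}--\eqref{eq:rule} for $w$ and its predecessors, and play $a^w_t$.
\State Split any predecessor $w'$ for which $\ell^{w'}_t=\kappa R^{w'}_t$. No toss is needed.
\State If $\ell^w_t=\kappa R^w_t$, split $w$, toss once, and append the outcome to $w$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pr:exact}
Almost surely, each group undergoes finitely many splits on $[0,T]$, every $\nu^w_t$ is nonnegative, and
\begin{equation}\label{eq:sum}
\sum_w\ell^w_t\,\delta_{a^w_t}=\pi_t\qquad\text{for all }t\le T .
\end{equation}
Algorithm \ref{alg} defines an exact controller, with $\ell_t=\ell^{w_t}_t$.
\end{proposition}

\begin{proof}
Restrict the construction to groups $0,\dots,n-1$. By \eqref{eq:birth} and continuity, this finite system is defined successively between strictly increasing splitting times. Let $\tau\le T$ be their limit, or $T$ if there are finitely many.

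\textbf{Step 1. Positivity.} Suppose that $\nu^w_t\ge0$ and $R^w_t>0$, as is true for the first word. The largest ratio in \eqref{eq:rule} is at least $R^w_t$, so
\[
\nu^w_t(a^w_t)\ge\rho_t(a^w_t)R^w_t\ge\kappa R^w_t\ge\ell^w_t .
\]
The next residual is therefore nonnegative and has mass at least $(1-\kappa)R^w_t>0$. By induction, this holds along the whole list. Since $\vt_t$ has mean zero under $\pi_t$, equations \eqref{eq:res} and \eqref{eq:rule} give
\begin{equation}\label{eq:dR}
dR^w_t=R^w_t\,\bar\vt^w_t\cdot d\tW_t,\qquad
\bar\vt^w_t:=\frac1{R^w_t}\sum_a\nu^w_t(a)\vt_t(a),\qquad|\bar\vt^w_t|\le\Theta_t .
\end{equation}
The same argument applies to the mass $S^n$ left after these $n$ groups. Hence $S^n$ is $2^{-n}$ times a stochastic exponential with bounded integrand, and $\inf_{t<\tau}S^n_t>0$.

\textbf{Step 2. Finitely many splits.} The process $\sum_w(\ell^w_t)^2$ takes values in $[0,1]$. Between splits, its drift is at most $\Theta_+^2$ and its martingale part has a bounded integrand. Splitting a mass $\ell$ lowers it by $\ell^2/2$. Stopping at the successive splitting times and using monotone convergence, we get
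\[
\tE\sum_{\text{splits}}\ell^2\le2(1+\Theta_+^2T).
\]
Every split has $\ell\ge\kappa\inf_{t<\tau}S^n_t>0$. So there are finitely many splits, and $\tau=T$.

\textbf{Step 3. Exactness.} Later groups do not affect earlier ones, so the finite systems are consistent in $n$. The martingales $S^n$ decrease in $n$, and Doob's inequality gives $\tP(\sup_tS^n_t\ge\eta)\le2^{-n}/\eta$ for $\eta>0$. Thus the nonnegative residual tends to zero uniformly in $t$, which proves \eqref{eq:sum}.

Every $u\ne111\cdots$ has exactly one prefix $w_t$ in the list at time $t$. Put $a_t:=a^{w_t}_t$ and $K_t:=|w_t|$. On the exceptional null set, use a fixed action and $K=\infty$. This defines a controller. The process $2^{K_t}\ell^{w_t}_t$ starts at $1$, is continuous at splits, and solves the equation of $L$, so it equals $L_t$. Hence \eqref{eq:sum} reads
\begin{equation}\label{eq:bayes}
\int L_t\,\mathbf 1_{\{a_t=a\}}\,d\lambda=\pi_t(a),\qquad a\in\cA ,
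\end{equation}
and Bayes' formula gives exactness.
\end{proof}

The greedy removal of mass in \eqref{eq:res} is in the spirit of the rejection sampler of \citet{HJMR}. The splitting rule keeps this removal feasible while the masses fluctuate.

\subsection{The expected number of tosses}

The next proof uses the position of $U$ within its own conditional distribution, the variable that underlies posterior matching \citep{SF}. It also uses a martingale of the type introduced by \citet{AY}.

\begin{theorem}[General upper bound]\label{th:upper}
Take $\rho$ uniform and $p=\lceil\log_2m\rceil$. Then
\[
\cC\le\E K_T\le\cI+\log_2(1+\cI)+\log_2m+5 .
\]
\end{theorem}

\begin{proof}
\textbf{Step 1. A uniform variable.} Let $s_t\in[0,1]$ be the fraction of the cylinder $[w_t]$ that precedes $U$, and put
\[
Y_t:=R^{w_t}_t-s_t\ell_t .
\]
Given $\cF_t$, the law of $U$ has density $L_t$, which is constant on each listed cylinder. So $w_t=w$ with conditional probability $\ell^w_t$, and $s_t$ is then uniform. The intervals $(R^w_t-\ell^w_t,R^w_t]$ partition $(0,1]$. Hence $Y_t$ is uniform under $\PP$, and
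\begin{equation}\label{eq:unif}
\E[-\ln Y_t]=1 .
\end{equation}

At a split of $w_t$, the triple $(R,s,\ell)$ becomes $(R,2s,\ell/2)$ or $(R-\ell/2,2s-1,\ell/2)$. Thus $Y$ is continuous. Moreover, $Y_t>0$ is the mass of the nonnegative measure $\nu^{w_t}_t-s_t\ell_t\delta_{a_t}$. By \eqref{eq:rule} and \eqref{eq:dR}, we have $dY_t=Y_t\beta_t\cdot d\tW_t$, where $\beta_t$ is the mean of $\vt_t$ under the normalization of this measure. In particular, $|\beta_t|\le\Theta_+$. It\^o's formula shows that $M:=Y/L$ satisfies
\[
dM_t=M_t\,(\beta_t-\vt_t(a_t))\cdot dW_t .
\]
Therefore $M$ is a positive $\PP$-martingale, and the suprema of $M/M_0$ and $M_0/M$ have moments of all orders.

\textbf{Step 2. A pathwise bound.} Let $\underline M_t:=\min_{s\le t}M_s$. At the time $\tau$ when $w_T$ enters the list, \eqref{eq:birth} gives
\[
2^{-K_T}L_\tau=\ell^{w_T}_\tau\ge\frac\kappa2R^{w_T}_\tau\ge\frac\kappa2Y_\tau .
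\]
Hence $K_T\le p+1-\log_2\underline M_T$. Put $D:=\E\ln(M_0/\underline M_T)<\infty$. Since $M_0=Y_0$, \eqref{eq:unif} yields
\begin{equation}\label{eq:KD}
\E K_T\le p+1+\frac{1+D}{\ln2}.
\end{equation}

\textbf{Step 3. The running minimum.} The process $\underline M$ moves only when $M=\underline M$. Therefore
\[
\frac{M_T}{\underline M_T}=1+\ln\frac{M_0}{\underline M_T}+\int_0^T\frac{dM_t}{\underline M_t},
\]
and $\E[M_T/\underline M_T]=1+D$. By \eqref{eq:unif} and exactness, $\E\ln(M_0/M_T)=\E\ln L_T=\cI\ln2$. Jensen's inequality now gives
\[
D=\cI\ln2+\E\ln\frac{M_T}{\underline M_T}\le\cI\ln2+\ln(1+D).
\]
The bound $\ln(1+D)\le(1+D)/2$ first shows that $1+D\le2(1+\cI)$. Substituting this back, we obtain
\[
\frac D{\ln2}\le\cI+\log_2(1+\cI)+1 .
\]
The result follows from \eqref{eq:KD}, since $p<\log_2m+1$ and $3+1/\ln2<5$.
\end{proof}

\begin{remark}
Theorems \ref{th:sharp} and \ref{th:upper} determine the largest cost among all problems with $m$ actions and information $\cI$ to within twelve tosses. The upper bound requires no continuity or positivity of the policy, and the controller uses neither $Q$ nor $T$.
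\end{remark}

\subsection{Bounded overhead for nondegenerate policies}

The example in Theorem \ref{th:sharp} has action probabilities tending to zero. If the probabilities and the effect of the actions stay bounded below, another choice of $\rho$ removes the term $\log_2(1+\cI)$.

\begin{theorem}[Bounded overhead]\label{th:bounded}
Suppose that $\pi_t(a)\ge\pi_->0$ and $\Theta_t\ge\Theta_->0$ for all $t$ and $a$, where $\pi_-$ and $\Theta_-$ are constants. Then
\[
\cI\le\cC\le\cI+11\log_2\frac1{\pi_-}+4\log_2\frac{\Theta_+}{\Theta_-}+25 .
\]
\end{theorem}

\begin{proof}
Note that $2\le m\le1/\pi_-$. Put $\eta:=\pi_-/(4m)$, and let $\kappa=2^{-p}$ be the largest power of two not exceeding $\eta\pi_-/8$. Then $p\le6+3\log_2(1/\pi_-)$. We omit $t$ in the first two steps.

\textbf{Step 1. Choice of $\rho$.} Let $a^*$ be the first action with $|\vt(a^*)|=\Theta$. Consider the $m+1$ points $-\gamma\vt(a^*)$ with $\gamma\in\{0,2\eta,\dots,2m\eta\}$. They are at least $2\eta\Theta$ apart, so one of them is at distance at least $\eta\Theta$ from all $m$ vectors $\vt(a)$. Take the smallest such $\gamma$, and set
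\[
\rho:=(1+\gamma)\pi-\gamma\,\delta_{a^*}.
\]
This is predictable. Since $\gamma\le\pi_-/2\le1/4$, we have $\rho\ge\pi/2\ge\kappa$. The mean of $\vt$ under $\rho$ is the chosen point $-\gamma\vt(a^*)$.

\textbf{Step 2. Separation.} We claim that every listed word satisfies
\begin{equation}\label{eq:sep}
|\bar\vt^w-\vt(a^w)|\ge\eta\Theta/2 .
\end{equation}
Put $h^w(a):=\nu^w(a)/\rho(a)$ and $H^w:=\max_ah^w(a)$. Then $H^w\ge R^w$, and $H^w$ is nonincreasing along the list. If some predecessor of $w$ plays $a$, let $w'$ be the last one. Then
\[
h^w(a)=H^{w'}-\frac{\ell^{w'}}{\rho(a)}\ge\Big(1-\frac{2\kappa}{\pi_-}\Big)H^{w'}\ge\Big(1-\frac\eta4\Big)H^w .
\]
If no predecessor plays $a$, then $h^w(a)=\pi(a)/\rho(a)\ge1/(1+\gamma)$.

Suppose that $a^w\ne a^*$. Then $H^w\le\pi(a^w)/\rho(a^w)=1/(1+\gamma)$, and the two bounds give $\nu^w/R^w\ge(1-\eta/4)\rho$. Hence $\bar\vt^w$ is within $\eta\Theta/2$ of $-\gamma\vt(a^*)$, and \eqref{eq:sep} follows from Step 1.

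Suppose that $a^w=a^*$. Then $H^w\le2$, and the two bounds give $\nu^w/R^w\ge\rho/3$. With $e:=\vt(a^*)/\Theta$, the numbers $e\cdot(\vt(a^*)-\vt(a))$ are nonnegative, so
\[
e\cdot(\vt(a^*)-\bar\vt^w)\ge\frac13\sum_a\rho(a)\,e\cdot(\vt(a^*)-\vt(a))=\frac{(1+\gamma)\Theta}3 .
\]
This proves \eqref{eq:sep} in both cases.

\textbf{Step 3. A Lyapunov estimate.} Put $y_t:=\ln(N^{w_t}_t/2)$ and $v_t:=\bar\vt^{w_t}_t-\vt_t(a_t)$. Between splits of $w_t$, \eqref{eq:rule}, \eqref{eq:dR} and \eqref{eq:sep} give
\[
dy_t=v_t\cdot dW_t-\tfrac12|v_t|^2dt,\qquad v_-:=\eta\Theta_-/2\le|v_t|\le v_+:=2\Theta_+ .
\]
Let $f(y):=\big((e^{y/4}-1)^+\big)^2$. By \eqref{eq:birth}, $f(y_t)$ vanishes at time $0$ and on both sides of each split of $w_t$. The derivative $f'$ is locally Lipschitz. For $y>0$ we have $f''-f'=\frac18-\frac18\sqrt f-\frac14f$, so $f''-f'\le\frac18-\frac14f$ for all $y\neq0$. By It\^o's formula, the drift of $f(y_t)$ is at most
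\[
\frac{v_+^2}{16}-\frac{v_-^2}8f(y_t).
\]
Multiplying by $e^{v_-^2t/8}$, localizing and using Fatou's lemma, we find $\E f(y_T)\le v_+^2/(2v_-^2)$. Since $y\le4\ln(1+\sqrt{f(y)})$, Jensen's inequality gives
\[
\E\log_2N^{w_T}_T\le1+4\log_2\Big(1+\frac{v_+}{v_-}\Big)\le1+4\log_2\frac{17\,\Theta_+}{\pi_-^2\,\Theta_-}.
\]
Finally, $\ell_T=\kappa R^{w_T}_T/N^{w_T}_T\ge\kappa Y_T/N^{w_T}_T$. The proof of \eqref{eq:unif} applies to every choice of $p$ and $\rho$, so
\[
\E[-\log_2\ell_T]\le p+\frac1{\ln2}+\E\log_2N^{w_T}_T .
\]
The theorem follows from \eqref{eq:id} and $7+1/\ln2+4\log_217<25$.
\end{proof}

\section{Moment Matching and Occupation Matching}\label{sec:weak}

We return to the two hypotheses of \citet{ZLZ}, each of which is weaker than exactness.

\subsection{The transfer principle on compact action spaces}

Let $\psi(t,x,i,a)\in\mathbb R^q$ be Borel, and write $\psi_t(a):=\psi(t,X_t,\alpha_{t-},a)$. Let $\Pi_t$ be the set of probability measures on $\cA$ that give $(\vt_t,\psi_t)$ the same mean as $\pi_t$. Call a controller \textit{$\psi$-exact} if, for almost every $t$, the conditional law of $a_t$ given $\cF_t$ belongs to $\Pi_t$. Let $\cC_\psi$ be the infimum of $\E K_T$ over these controllers.

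By Lemma \ref{lem:law}, the case $q=0$ asks precisely that $Z$ have the relaxed law. Taking $\psi$ to be the regularized reward gives the hypothesis of the transfer principle.

\begin{theorem}\label{th:compact}
Suppose that $\cA$ is compact, $b$ and $\psi$ are continuous in $a$, and $\vt$ is bounded. Define
\[
\cI_\psi:=\frac1{2\ln2}\,\tE\int_0^T\min_{\nu\in\Pi_t}\int_\cA|\vt_t|^2d\nu\,dt .
\]
Then $\cI_\psi\le\cC_\psi\le\cI_\psi+\log_2(1+\cI_\psi)+\log_2(d+q+2)+5$.
\end{theorem}

\begin{proof}
A $\psi$-exact controller gives $Z$ the law $\tP$. Conditioning on $\cF_t$ in the first term of \eqref{eq:id} proves the lower bound.

For fixed $(t,x,i)$, the possible means of $(\vt,\psi,|\vt|^2)$ form the convex hull of a compact subset of $\mathbb R^{d+q+1}$. By Carath\'eodory's theorem, the minimum is attained by a measure with $m:=d+q+2$ atoms, some possibly of weight zero. The atoms and weights range over a compact metric space. The constraints and the objective are continuous in them and Borel in $(t,x,i)$. In this situation a Borel minimizer exists \citep[Corollary 18.8 and Theorem 18.19]{AB}.

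Regard the $m$ atoms as actions and their weights as a policy. This finite problem has the same $\tilde b$, hence the same $\tP$, and its information is $\cI_\psi$. Its exact controllers are $\psi$-exact for the original problem. Theorem \ref{th:upper} gives the upper bound.
\end{proof}

\subsection{Occupation matching without coins}

The lower bound $\cI$ arises from conditioning on the whole history. If only finitely many earlier states are tested, the agent can take its coins from the observed path. We borrow from \citet{FWY} the idea of using $k+1$ bridges, one of which is missed by any $k$ observation times.

\begin{theorem}\label{th:zero}
Let Assumption \ref{as:2} hold. Suppose that $Z$ is Markov under $\tP$, with transition kernels that are absolutely continuous in $x$. For every $k\ge0$, there is a controller with $K\equiv0$ such that
\[
\E\,\Psi(Z_{s_1},\dots,Z_{s_k},Z_t,a_t)=\tE\sum_a\pi_t(a)\,\Psi(Z_{s_1},\dots,Z_{s_k},Z_t,a)
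\]
for all $t\in(0,T]$, all $s_1,\dots,s_k\le t$ and all bounded Borel $\Psi$.
\end{theorem}

\begin{proof}
\textbf{Step 1. Coins from the path.} Put $t_n:=2^{-n}T$. For $n\ge1$, divide $[t_{n+1},t_n]$ into $k+1$ equal intervals. On the $j$-th interval, consider the first coordinate of $X$ at the midpoint. Under $\tP$, its conditional law given the values of $Z$ at the two endpoints has a density. Let $V_j$ be the conditional distribution function evaluated at the observed value. By the Markov property, $V_j$ is uniform and independent of the path outside the interior of that interval.

Let $U^n$ be the binary expansion of $\sum_jV_j$ modulo $1$. Any $k$ times miss one of the $k+1$ interiors. Hence, under $\tP$, the sequence $U^n$ has law $\lambda$ and is independent of $(S,Z_{t_n})$ whenever $S=(Z_{s_1},\dots,Z_{s_k})$ with all $s_j\le t_n$.

On $(t_n,t_{n-1}]$, run the controller of Theorem \ref{th:upper}, restarted at $t_n$, with $U^n$ in place of $U$. This defines an $(\cF_t)$-predictable action process. For a fixed sequence $u$, let $a^n_t(u)$ and $L^n_t(u)$ be the action and likelihood of the restarted controller. They are functionals of $Z_{[t_n,t]}$ and satisfy \eqref{eq:bayes}.

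\textbf{Step 2. Induction over the intervals.} Let $\PP^N$ have density $\mathcal E(\int_{t_N}^\cdot\vt_s(a_s)\cdot d\tW_s)_T$ with respect to $\tP$. We claim that, for $1\le n\le N$ and every $S$ as above, the triple $(S,Z_{t_n},U^n)$ has the same law under $\PP^N$ and $\tP$. This is clear for $n=N$.

Assume the claim for $n$. Take $t\in(t_n,t_{n-1}]$ and a bounded functional $\Phi$, and set
\[
G(s,z,u):=\tE\big[L^n_t(u)\,\Phi(s,Z_{[t_n,t]},a^n_t(u))\mid Z_{t_n}=z\big].
\]
The Markov property, the induction hypothesis, Step 1 and \eqref{eq:bayes} give
\begin{equation}\label{eq:ind}
\begin{aligned}
\E^N\Phi(S,Z_{[t_n,t]},a_t)&=\E^NG(S,Z_{t_n},U^n)=\tE\int G(S,Z_{t_n},u)\,\lambda(du)\\
&=\tE\sum_a\pi_t(a)\,\Phi(S,Z_{[t_n,t]},a).
\end{aligned}
\end{equation}
In particular, $(S,Z_{[t_n,t_{n-1}]})$ has the same law under $\PP^N$ and $\tP$. For $n\ge2$, the sequence $U^{n-1}$ is a function of this path segment, so the claim holds for $n-1$.

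\textbf{Step 3. Passage to the limit.} By \eqref{eq:ind}, the asserted identity holds under $\PP^N$ whenever $t>t_N$. The $L^1(\tP)$ distance between the densities of $\PP^N$ and $\PP$ equals $\tE|L_{t_N}-1|$. This tends to zero because $\vt$ is bounded.
\end{proof}

The case $k=0$ gives the occupation-matching condition of \citet{ZLZ}. The case $k=1$ also covers the two-time expectations that arise from eligibility traces. If $\cI>0$, Theorem \ref{th:id} shows that none of these controllers produces the relaxed path law.

\section{Applications: hidden drift and LQ problem with regime-switching}\label{sec:app}

\subsection{Hiding a constant drift}

Let $dX_t=\mu a_t\,dt+dW_t$ with $a_t\in\{-1,1\}$, $\mu>0$ and a single regime. By Lemma \ref{lem:law}, $X$ is a Brownian motion in its own filtration if and only if the controller is exact for the uniform policy. Theorem \ref{th:bounded} gives, for all $\mu$ and $T$,
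\[
\frac{\mu^2T}{2\ln2}\le\cC\le\frac{\mu^2T}{2\ln2}+36 .
\]
This strengthens the weak solution of \citet{PRS}: finitely many tosses suffice, and their least expected number is known up to an absolute constant. No deterministic bound on $K_T$ is possible, because $K_T\ge\log_2L_T$ and $\ln L_T$ is Gaussian under $\PP$. The strong solution of \citet{PS} is consistent with the lower bound. It uses a driving Brownian motion that cannot be recovered from $X$.

\subsection{A regime-switching LQ benchmark}

In regime $i$, let $dX_t=(A_iX_t+B_ia_t)\,dt+\sigma_i\,dW_t$ with $B_i\ne0$, and consider the policy $\mathcal N(-g_i(t)x,v_i)$ with bounded gains. Put $\xi:=(a+g_i(t)x)/\sqrt{v_i}$, so that $\vt=B_i\sqrt{v_i}\,\xi/\sigma_i$.

The entropy-regularized quadratic cost, the controlled generator applied to a critic, and the policy score are polynomials of degree at most two in $\xi$. The critic and actor identities of \citet{ZLZ} therefore use occupation matching only for polynomials of degree at most four in $\xi$. Accordingly, take $\psi=(\xi^2,\xi^3,\xi^4)$. For any $\psi$-exact controller, \eqref{eq:id} gives
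\[
\E K_T\ge\cI=\frac1{2\ln2}\int_0^T\sum_i\PP(\alpha_t=i)\frac{B_i^2v_i}{\sigma_i^2}\,dt .
\]
The law with weights $(\frac16,\frac23,\frac16)$ on $\xi\in\{-\sqrt3,0,\sqrt3\}$ has the first four Gaussian moments, and its information is $\cI$. Applying Theorem \ref{th:bounded} to it, we obtain $\cC_\psi=\cI+O(1)$ uniformly in $T$ and $Q$. For an irreducible chain with stationary law $(\bar p_i)$,
\[
\lim_{T\to\infty}\frac{\cC_\psi}T=\frac1{2\ln2}\sum_i\bar p_i\frac{B_i^2v_i}{\sigma_i^2}.
\]

The benchmark of \citet{ZLZ} has $B=(1,0.8)$, $\sigma=(0.35,0.5)$, $q_{12}=0.8$, $q_{21}=0.5$ and optimal variances $v=(0.2,0.125)$. The limit is then about $0.595$ tosses per unit time. For $T=1$ and initial regime $1$, we have $\cI\approx0.92$, and Theorem \ref{th:upper} gives fewer than nine tosses per episode on average. The baseline grid in that paper uses $200$ Gaussian draws per episode.

\section{Conclusions}\label{sec:concl}

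A stochastic policy on finitely many drift-controlling actions can be executed exactly in continuous time with finitely many coin tosses. The leading cost is the information that the state reveals about the coins. In the worst case the excess is $\log_2(1+\cI)+\log_2m$ up to an absolute constant, and for nondegenerate policies it is bounded uniformly in the horizon. The two hypotheses of \citet{ZLZ} differ in this respect: the transfer principle costs $\cI_\psi$ tosses to leading order, while occupation matching costs none.

These results count randomness only. The controllers observe the state continuously and may change action infinitely often. They also use $b$ and $\sigma$, so they are not model-free.

\end{document}
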